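\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\agr}{\operatorname{agr}}

\begin{document}

\title{A List-Size-Independent Alphabet Bound for List-Decodable Linear and Group Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\centering\section*{Abstract}}
By the Singleton-type bound, long codes of rate $R$ cannot be list-decoded with list size $L$ beyond relative radius $\frac{L}{L+1}(1-R)$.
Alrabiah, Guruswami, and Li asked whether, for $L\ge2$, long codes that reach radius $\frac{L}{L+1}(1-R-\eps)$ need an alphabet of size $q\ge2^{\Omega_R(1/\eps)}$, with a constant independent of $L$.
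We prove this for all linear codes, and more generally for all additive codes and group codes.
The result follows from a finite inequality.
If $L\ge2$ and $C$ is a $(\tau,L)$-list-decodable group code of length $n$ and size $q^k\ge L^2$, then
\[
|C|<qL^2\cdot2^{-\min\{k,\tau\}/21}\cdot q^{n-\tau-\lfloor\tau/L\rfloor}.
\]
For linear codes with $q$ and $L$ large, we determine the best uniform constant in the exponent of the alphabet size within a factor of two.
This factor tends to one as $R\to0$.
For arbitrary codes the question remains open, and we prove the weaker bound $q\ge2^{\Omega_R(\sqrt{\log(1/\eps)/\eps})}$ uniformly in $L\ge2$.

\medskip
\noindent{\large\bf Keywords:~}\medskip list decoding, generalized Singleton bound, alphabet size, Griesmer bound

\noindent{\bf2010 Mathematics Subject Classification}: 94B05, 94B65.

\section{Introduction}
The redundancy that a code needs depends on the number of errors and on the size of the alphabet.
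In list decoding \cite{Elias1957}, it also depends on the number of candidates that the decoder may output.
A code of length $n$ over $q$ symbols is $(\tau,L)$-list-decodable if no $L+1$ of its codewords lie in a common Hamming ball of radius $\tau$.
The best asymptotic trade-off between rate, radius, and list size is known when $q$ is unrestricted.
This paper concerns the additional redundancy that a finite alphabet forces.

Shangguan and Tamo \cite{ST} proved that such a code with $M>L$ codewords satisfies
\begin{equation}\label{eq:singleton}
M\le Lq^{n-\tau-\lfloor\tau/L\rfloor}.
\end{equation}
Refinements are due to Roth \cite{Roth} and to Goldberg, Shangguan, and Tamo \cite{GST}.
At rate $R$, this Singleton-type bound limits the relative radius to $\frac{L}{L+1}(1-R)+o(1)$.
We say that a code of rate $R$ has \emph{gap $\eps$ for list size $L$} if it is $(\tau,L)$-list-decodable with
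\[
\tau=\left\lfloor\frac{L}{L+1}(1-R-\eps)n\right\rfloor.
\]
Generic Reed--Solomon codes have gap zero \cite{BGM}.
Every positive gap is achieved by folded Reed--Solomon codes \cite{CZ} and by expander-based codes over constant alphabets \cite{JMST}.
All of these codes are linear or additive.
Gap $\eps$ is also achieved by random linear codes with $q=2^{O(L/\eps)}$ \cite{AGLrs}, and by expurgated random codes with $q=2^{O(1/\eps)}$ \cite[Proposition~1.4]{AGL}.

Liu and Qin \cite{LQ} recently studied the finite-alphabet obstructions that \eqref{eq:singleton} misses.
Put $\delta_L(\tau)=\tau+\lfloor\tau/L\rfloor+1$.
They showed that the $r$-th generalized Hamming weight of a $(\tau,L)$-list-decodable linear $[n,k]$ code is at least $\delta_L(\tau)$ when $q^r>L$.
For $L<q$, they deduced the Griesmer-type bound
\[
n\ge\sum_{i=0}^{k-1}\left\lceil\frac{\delta_L(\tau)}{q^i}\right\rceil.
\]
The right-hand side exceeds $\delta_L(\tau)+k-1$ by less than $\delta_L(\tau)/(q-1)$.
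Thus this bound forces only $q=\Omega_R(1/\eps)$.
For $L=1$ a polynomial bound is the truth, since algebraic-geometric codes have gap $\eps$ with $q=O(1/\eps^2)$ \cite{TVZ}.

For each fixed $L\ge2$, much larger alphabets are needed.
Brakensiek, Dhar, and Gopi \cite{BDG} showed that linear MDS codes with gap zero for $L=2$ require $q\ge2^{\Omega_R(n)}$.
Alrabiah, Guruswami, and Li \cite{AGL} proved that all long codes with gap $\eps$ require $q\ge2^{\alpha_{L,R}/\eps}$ for some $\alpha_{L,R}>0$.
A related bound for list recovery of folded Reed--Solomon codes appears in \cite{CCSZ}.
However, the constant $\alpha_{L,R}$ in \cite{AGL} decays exponentially with $L$.
The list-decoding capacity theorem gives $q\ge2^{\Omega_R(\min\{L,1/\eps\})}$ \cite[Remark~1.2]{AGL}.
When $L$ is a large multiple of $\log(1/\eps)$, both of these general bounds are only polynomial in $1/\eps$.

This leaves open whether lists of intermediate size allow smaller alphabets.
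Question~5.1 of \cite{AGL} asks whether $q\ge2^{\Omega_R(1/\eps)}$ holds with a constant independent of $L$.
The authors note better bounds in special cases, including a positive answer for the stronger notion of average-radius list decoding.
We treat ordinary list decoding.

Our method writes the center of a ball from left to right.
Each new codeword agrees with the part already written on about $k$ coordinates, and then receives a block of its own.
This alone recovers the Singleton-type bound, up to lower-order terms.
If the new codewords can be chosen in exponentially many ways, then many of them coincide on a further block of length $\Omega(n/\log q)$, which they can share.
This pigeonhole step comes from \cite{BDG,AGL}.
In \cite{AGL}, the $k$ coordinates are chosen inside the agreement set of one codeword.
That set has only about $k+(n-k)/(L+1)$ elements, so the saving disappears as $L$ grows.
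We choose them instead inside a word assembled from many codewords.
The obstruction of \cite{ST,LQ}, together with the group structure, shows that many such choices are matched by codewords.
A simple dichotomy also removes the need for any hypothesis on the minimum distance.

Our results are as follows.
Logarithms without a subscript have base $2$, and $h$ is the binary entropy function.

\begin{enumerate}
\item We answer the question of \cite{AGL} for all group codes, including all linear and additive codes.
If $L\ge2$ and $C$ is a $(\tau,L)$-list-decodable group code of size $q^k\ge L^2$, then
\[
n>k+\tau+\left\lfloor\frac{\tau}{L}\right\rfloor+\frac{\min\{k,\tau\}}{21\log q}-2\log_qL-1.
\]
Consequently, long group codes with gap $\eps$ satisfy $q\ge2^{\min\{R,1-R\}/(168\eps)}$ for every $L\ge2$.

\item For arbitrary long codes, we improve $\alpha_{L,R}$ to $\Omega_R(\log L/L)$.
We also obtain the bound $\log q=\Omega_R(\sqrt{\log(1/\eps)/\eps})$, uniformly in $L\ge2$.
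This is superpolynomial in $1/\eps$, but it falls short of a full answer for arbitrary codes.

\item For long linear codes, we iterate the pigeonhole step.
As $q$ and $L$ tend to infinity in any manner, we obtain
\[
\eps\log q\ge\Phi(R)-o(1),
\qquad
\Phi(R)=\frac12\left(h(R)+\frac{R\log(1/R)}{1-R}-R\log e\right).
\]
The constant $\Phi(R)$ cannot be replaced by any number larger than $h(R)$.
We have $\Phi(R)\ge h(R)/2$, and $\Phi(R)/h(R)\to1$ as $R\to0$.
The iteration also shows that long linear codes of fixed rate within $o(1/\log q)$ of capacity need list size $\omega(\log q)$.
\end{enumerate}

Section~2 develops the extension argument and applies it to group codes and to arbitrary codes.
Section~3 proves the sharper bounds for linear codes.
Section~4 records the remaining questions.

\section{An alphabet-dependent bound for list-decodable codes}
Let $\Sigma$ be an alphabet of size $q\ge2$, and write $[x]=\{1,\dots,x\}$.
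In this section and the next, $C\subseteq\Sigma^n$ is a $(\tau,L)$-list-decodable code, where $\tau\ge0$ and $L\ge2$ are integers.
We write $|C|=q^k$, where $k$ need not be an integer, and we assume that $|C|\ge L^2$.
Define the integers
\begin{gather*}
a=n-\tau,\qquad
\Delta=\left\lfloor\frac{\tau}{L}\right\rfloor,\qquad
b=a-\Delta,\\
\kappa=\lfloor k-2\log_qL\rfloor,\qquad
s=b-\kappa,\qquad
D=a-\kappa=\Delta+s.
\end{gather*}
Then $\kappa\ge0$, $a+L\Delta\le n$, and
\begin{equation}\label{eq:kappa}
L^2q^{\kappa}\le|C|<L^2q^{\kappa+1}.
\end{equation}
The number $s$ measures the distance from equality in \eqref{eq:singleton}.
Our aim is to bound it from below.

We start with the obstruction behind \eqref{eq:singleton}.
For linear codes, it is the generalized Hamming weight bound of \cite[Theorem~2.1]{LQ}.

\begin{lemma}[\cite{ST,LQ}]\label{lem:fiber}
We have $b\ge1$, and at most $L$ codewords have the same restriction to any given $b$ coordinates.
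Consequently,
\[
L\le q^s,\qquad s\ge1,\qquad k\le\kappa+2s,
\]
and at most $Lq^s$ codewords have the same restriction to any given $\kappa$ coordinates.
\end{lemma}

\begin{proof}
Since $|C|>L$, we have $a\ge1$.
Suppose that $b\le0$.
Then $(L+1)a\le a+L\Delta\le n$, so a center can copy any $L+1$ codewords on disjoint blocks of size $a$.
This contradicts list decodability.

Suppose next that $L+1$ codewords agree on $b$ coordinates.
The other $\tau+\Delta$ coordinates contain $L+1$ disjoint blocks of size $\Delta$.
Let a center take the common symbols on the $b$ coordinates and copy one codeword on each block.
It agrees with each of these codewords in at least $a$ places, again a contradiction.

Hence $q^k\le Lq^b$.
By \eqref{eq:kappa}, this gives $L\le q^s$.
Therefore $s\ge1$ and $k\le b+s=\kappa+2s$.
For the last assertion, add $s$ coordinates to the given $\kappa$ coordinates.
\end{proof}

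\begin{definition}[Partial words and rich sets]
A \emph{partial word} of length $x\le n$ is an element $y\in\Sigma^x$.
For $c\in C$, let $\agr(c,y)=|\{i\in[x]:c_i=y_i\}|$.
The \emph{list} of $y$ is
\[
\Lambda(y)=\{c\in C:\agr(c,y)\ge a\}.
\]
A set $A\subseteq[x]$ of size $\kappa$ is \emph{rich} for $y$ if more than $L$ codewords agree with $y$ on all of $A$.
The number of rich sets is denoted by $N(y)$.
\end{definition}

Appending symbols to $y$ can only enlarge its list.
Thus $|\Lambda(y)|\le L$ for every partial word $y$.
The next lemma adds $t$ codewords to the list and saves $(t-1)g$ coordinates in doing so.

\begin{lemma}[Extension lemma]\label{lem:ext}
Let $y$ be a partial word of length $x$ with $|\Lambda(y)|\ge j\ge0$.
Let $t\ge1$ and $0\le g\le D$ be integers such that
\[
x'=x+tD-(t-1)g\le n
\qquad\text{and}\qquad
N(y)>(t-1)q^g\binom{\kappa+g}{\kappa}.
\]
Then some partial word $y'$ of length $x'$ satisfies $|\Lambda(y')|\ge\min\{j+t,L+1\}$.
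\end{lemma}

\begin{proof}
Note that $x'=x+g+t(D-g)$.
By decreasing $t$ and padding the resulting word, we may assume that $j+t\le L+1$.
Fix $S\subseteq\Lambda(y)$ with $|S|=j$, and put
\[
H=\{c\in C\setminus S:\agr(c,y)\ge\kappa+g\}.
\]
We claim that $g$ symbols can be appended to $y$ so that $t$ codewords outside $S$ have agreement at least $\kappa+g$ with the resulting word.
If $|H|\ge t$, then any $g$ symbols will do.

Otherwise $|S\cup H|\le j+t-1\le L$.
For each rich set $A$, we can therefore choose a codeword $c_A\notin S\cup H$ that agrees with $y$ on $A$.
Such a codeword has agreement less than $\kappa+g$ with $y$, so it is chosen for at most $\binom{\kappa+g}{\kappa}$ sets.
Hence more than $(t-1)q^g$ distinct codewords are chosen.
Some $t$ of them coincide on the coordinates $x+1,\dots,x+g$.
Appending their common symbols proves the claim.

Now append $t$ blocks of length $D-g$, and copy one of the $t$ codewords on each block.
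Each of them then has agreement at least $\kappa+D=a$.
The codewords in $S$ remain in the list.
\end{proof}

Take $j=0$, $t=L+1$, and $g=D$ in Lemma~\ref{lem:ext}.
Since $\kappa+\tau+D=n$, we obtain
\begin{equation}\label{eq:cap}
N(y)\le Lq^D\binom{\kappa+D}{\kappa}
\qquad\text{for every }y\in\Sigma^{\kappa+\tau}.
\end{equation}

We also need an elementary estimate.
For integers $u\ge g\ge0$,
\begin{equation}\label{eq:product}
\binom{\kappa+u}{\kappa}\Big/\binom{\kappa+g}{\kappa}=\prod_{i=g+1}^{u}\left(1+\frac{\kappa}{i}\right).
\end{equation}
The factors with $i\le\kappa$ are at least $2$.
Hence, for all integers $u,g\ge0$ and every real $Q\ge1$,
\begin{equation}\label{eq:ratio}
\binom{\kappa+u}{\kappa}\le Q\binom{\kappa+g}{\kappa}
\quad\Longrightarrow\quad
\min\{\kappa,u\}\le g+\log Q.
\end{equation}

The following form of the volume bound handles large lists.

\begin{lemma}\label{lem:volume}
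We have $\min\{\kappa,\tau\}\le D+1+(s+D)\log q$.
\end{lemma}

\begin{proof}
Fix a set $A$ of $\kappa$ coordinates, and divide $C$ into classes according to the restriction to $A$.
By \eqref{eq:kappa}, the number of codewords in classes of size at most $L$ is at most
\begin{equation}\label{eq:half}
Lq^{\kappa}\le|C|/2.
\end{equation}
Every class has size at most $Lq^s$.
Thus at least $|C|/(2Lq^s)\ge\frac12Lq^{\kappa-s}$ classes have more than $L$ elements.
For a uniformly random $y\in\Sigma^{\kappa+\tau}$, the expectation of $N(y)$ is therefore at least $\frac12Lq^{-s}\binom{\kappa+\tau}{\kappa}$.
By \eqref{eq:cap},
\[
\binom{\kappa+\tau}{\kappa}\le2q^{s+D}\binom{\kappa+D}{\kappa}.
\]
Now apply \eqref{eq:ratio}.
\end{proof}

\begin{definition}[Group codes]
The code $C$ is a \emph{group code} if $\Sigma$ is a group and $C$ is a subgroup of $\Sigma^n$.
The group need not be abelian.
\end{definition}

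Linear codes and additive codes are group codes.
For such codes, a word assembled from many distinct codewords can be chosen to have many rich sets.

\begin{lemma}\label{lem:mix}
Let $C$ be a group code, and assume that $\kappa\ge s$.
Let $1\le\ell\le L$, and assume that $x=a+(\ell-1)(D+s)\le n$.
Then some partial word $y$ of length $x$ satisfies
\[
|\Lambda(y)|\ge\ell
\qquad\text{and}\qquad
N(y)>(L-1)q^{-s}\binom{x}{\kappa}.
\]
\end{lemma}

\begin{proof}
Since $x=(\kappa-s)+\ell(D+s)$, there is a partition
\[
[x]=Z\sqcup I_1\sqcup\dots\sqcup I_\ell,
\qquad |Z|=\kappa-s,\qquad |I_i|=D+s.
\]
Let $\Gamma$ be the subgroup of $C^\ell$ formed by the tuples $(c^{(1)},\dots,c^{(\ell)})$ whose entries all agree on $Z$.
To such a tuple, associate the word $y\in\Sigma^x$ that equals $c^{(i)}$ on $Z\cup I_i$ for every $i$.
This defines a homomorphism $\Gamma\to\Sigma^x$.
Since $|Z\cup I_i|=a$, every $c^{(i)}$ belongs to $\Lambda(y)$.
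Choose the tuple uniformly from $\Gamma$.

Fix $A\subseteq[x]$ with $|A|=\kappa$, and let $\pi_A$ denote restriction to $A$.
By Lemma~\ref{lem:fiber} and \eqref{eq:kappa},
\[
|\pi_A(C)|\ge\frac{|C|}{Lq^s}\ge Lq^{\kappa-s}.
\]
Thus $\pi_A(C)$ is a subgroup of index at most $q^s/L$ in $\Sigma^A$.
Taking the preimage of a subgroup under a homomorphism does not increase its index.
Hence $\pi_A(y)\in\pi_A(C)$ with probability at least $Lq^{-s}$.
When this happens, the number of codewords that agree with $y$ on $A$ is $|C|/|\pi_A(C)|\ge L^2>L$.
Therefore
\[
\Pr[A\text{ is rich for }y]\ge Lq^{-s}.
\]

Given their common restriction to $Z$, the codewords $c^{(i)}$ are independent and uniform in a coset of size at least $|C|/q^{\kappa-s}\ge L^2q^s$.
The probability that two of them are equal is thus at most $\binom{\ell}{2}L^{-2}q^{-s}<q^{-s}$.
It follows that
\[
\Pr[\text{the }c^{(i)}\text{ are distinct and }A\text{ is rich for }y]>(L-1)q^{-s}.
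\]
Summing over $A$ shows that some tuple of distinct codewords gives the required bound on $N(y)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $L\ge2$, and let $C$ be a $(\tau,L)$-list-decodable group code of length $n$ over an alphabet of size $q$.
If $|C|=q^k\ge L^2$, then
\[
|C|<qL^2\cdot2^{-\min\{k,\tau\}/21}\cdot q^{n-\tau-\lfloor\tau/L\rfloor}.
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:goal}
\min\{\kappa,\tau/3\}\le3s+4s\log q.
\end{equation}
This is clear if $\kappa<s$.
If $D<3s$, it follows from Lemma~\ref{lem:volume}.
So assume that $\kappa\ge s$ and $D\ge3s$.

Set
\[
\ell=\lfloor L/2\rfloor,\qquad t=L+1-\ell,\qquad g=3s,\qquad x=a+(\ell-1)(D+s).
\]
Then $1\le\ell\le t-1\le L-1$.
Using $D=\Delta+s$ and $L=\ell+t-1$, we get
\[
x\le x+tD-(t-1)g=a+L\Delta+\bigl(2\ell-1-2(t-1)\bigr)s\le n.
\]
Let $y$ be the partial word supplied by Lemma~\ref{lem:mix}.
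No list has $\ell+t=L+1$ elements, so the hypothesis on $N(y)$ in Lemma~\ref{lem:ext} must fail.
Hence
\[
(L-1)q^{-s}\binom{x}{\kappa}<N(y)\le(L-1)q^{3s}\binom{\kappa+3s}{\kappa}.
\]
Also, $x-\kappa\ge\ell D\ge\frac{L}{3}(\Delta+1)>\tau/3$.
Now \eqref{eq:ratio} with $Q=q^{4s}$ proves \eqref{eq:goal}.

Since $\log q\ge1$, either $\tau\le21s\log q$ or $\kappa\le7s\log q$.
In the second case, $k\le\kappa+2s\le9s\log q$.
In both cases, $q^s\ge2^{\min\{k,\tau\}/21}$.
Finally, \eqref{eq:kappa} gives $|C|<qL^2\cdot q^{-s}\cdot q^{b}$.
\end{proof}

This answers \cite[Question~5.1]{AGL} for group codes.
It also covers subconstant gaps and exponentially large lists.

\begin{corollary}\label{cor:alphabet}
Let $C$ be a group code of length $n$ and rate $R\in(0,1)$, and put $\mu=\min\{R,1-R\}$.
Assume that $3/n\le\eps\le1-R$ and $2\le L\le2^{\mu n/200}$.
If $C$ has gap $\eps$ for list size $L$, then
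\[
q\ge2^{\mu/(168\eps)}.
\]
\end{corollary}

\begin{proof}
If $\eps>(1-R)/4$, then the claim follows from $q\ge2$.
So let $\eps\le(1-R)/4$.
We have $\tau>\frac{L}{L+1}(1-R-\eps)n-1$ and $\Delta\ge(\tau-L+1)/L$.
These inequalities give
\begin{equation}\label{eq:round}
\tau>\frac{\mu n}{2}-1,
\qquad
b-k<\eps n+2.
\end{equation}
Since $|C|\ge2^{\mu n}\ge L^2$, Theorem~\ref{thm:main} applies.
Taking logarithms, we get
\[
2\eps n\log q\ge(b+1-k)\log q>\frac{\mu n}{42}-\frac1{21}-2\log L\ge\frac{\mu n}{84}.
\]
The last step uses $\mu n\ge200\log L\ge200$.
\end{proof}

\begin{remark}
Suppose that a $(\tau,L)$-list-decodable linear $[n,k]$ code has $k\ge2$, $2\le L<q$, and $\delta_L(\tau)=n-k+1$.
The Griesmer-type bound of \cite{LQ} gives $q\ge n-k+1$.
Here $\tau\ge\frac23(n-k)$ and $qL^2<q^3$.
Hence Theorem~\ref{thm:main} gives $q>2^{\min\{k,n-k\}/95}$, for every such $L$.
\end{remark}

Lemma~\ref{lem:mix} is the only lemma so far that uses the group structure.
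For an arbitrary code, we can still start from a single codeword, as in \cite{AGL}.

\begin{theorem}\label{thm:general}
Let $R\in(0,1)$, $\mu=\min\{R,1-R\}$, $L\ge2$, and $0<\eps\le(1-R)/4$.
Let $n$ be sufficiently large in terms of $R$, $L$, and $\eps$.
If any $q$-ary code of length $n$ and rate $R$ has gap $\eps$ for list size $L$, then
\[
\log q\ge\frac{\mu^2}{384}\min\left\{\frac1\eps,\;L+\frac{\log L}{L\eps}\right\}.
\]
In particular, $\log q=\Omega_R\bigl(\sqrt{\log(1/\eps)/\eps}\bigr)$, with a constant independent of $L$.
\end{theorem}

\begin{proof}
The estimates \eqref{eq:round} do not use the group structure.
For large $n$, we therefore have $|C|\ge L^2$, $\min\{\kappa,\tau\}\ge\mu n/3$, and $s\le2\eps n$.
Since $1\le s\le D$, Lemma~\ref{lem:volume} gives
\begin{equation}\label{eq:D}
\mu n/3\le4D\log q.
\end{equation}
If $D\le4s$, then $\log q\ge\mu/(96\eps)$, which suffices.

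Assume that $D>4s$.
Then $\Delta+1\le D\le\frac43\Delta$, so
\[
\frac{\mu n}{3L}\le D\le\frac{4n}{3L}.
\]
By \eqref{eq:D}, we get $\log q\ge\mu L/16$.

Let $y$ consist of the first $a$ symbols of a uniformly random codeword.
By \eqref{eq:half}, each $\kappa$-subset of $[a]$ is rich with probability at least $1/2$.
Fix a choice with $N(y)\ge\frac12\binom{\kappa+D}{\kappa}$.
We use Lemma~\ref{lem:ext} with $j=1$, $t=L$, and $g=2s$.
The length condition holds because $x'=a+L\Delta-(L-2)s\le n$.
Hence the condition on $N(y)$ fails, and
\[
\binom{\kappa+D}{\kappa}\le2Lq^{2s}\binom{\kappa+2s}{\kappa}\le q^{4s}\binom{\kappa+2s}{\kappa}.
\]
By \eqref{eq:product} and $D-2s\ge D/2$,
\[
8\eps n\log q\ge\frac D2\log\left(1+\frac{\kappa}{D}\right)
\ge\frac{\mu n}{6L}\log\left(1+\frac{\mu L}{4}\right)
\ge\frac{\mu^2n\log L}{24L}.
\]
The last step uses the concavity of the logarithm.
Thus $\log q\ge\mu^2\log L/(192L\eps)$.
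Averaging this with $\log q\ge\mu L/16$ proves the first assertion.

If $L\ge\eps^{-1/4}$, then $L+\frac{\log L}{L\eps}\ge2\sqrt{\log L/\eps}\ge\sqrt{\log(1/\eps)/\eps}$.
Otherwise $\frac{\log L}{L\eps}\ge\eps^{-3/4}$.
This proves the second assertion.
\end{proof}

\section{A sharper bound for list-decodable linear codes}
In this section, $\Sigma=\F_q$ and $C$ is linear.
Then every sufficiently long partial word has many rich sets.
This allows us to apply the extension lemma repeatedly.

\begin{lemma}\label{lem:linear}
If $y$ is a partial word of length $x\ge b$, then
\[
N(y)\ge\binom{x}{\kappa}\Big/\binom{\kappa+s}{\kappa}.
\]
\end{lemma}

\begin{proof}
Call a set of coordinates independent if the corresponding columns of a generator matrix are linearly independent.
On an independent $\kappa$-set, every pattern is taken by $q^{k-\kappa}>L$ codewords.
Hence every independent $\kappa$-subset of $[x]$ is rich.

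By Lemma~\ref{lem:fiber}, the restriction of $C$ to any $b$ coordinates has size at least $|C|/L\ge q^{\kappa}$.
Thus every $b$-set contains an independent $\kappa$-set.
Double counting gives $N(y)\binom{x-\kappa}{b-\kappa}\ge\binom{x}{b}$.
This is the claimed inequality, since $b=\kappa+s$.
\end{proof}

In particular, $N(y)\ge1$ when $x\ge b$.
Applying Lemma~\ref{lem:ext} with one codeword at a time, we see that its conclusion then holds for $g=0$ whenever $x'\le n$.

For $1\le j\le L$, let $g_j$ be the largest integer $g\ge0$ such that
\begin{equation}\label{eq:gj}
Lq^g\binom{\kappa+g}{\kappa}\binom{\kappa+s}{\kappa}<\binom{\kappa+j\Delta}{\kappa}.
\end{equation}
If there is no such integer, put $g_j=0$.
Clearly $g_1\le\dots\le g_L$.

\begin{theorem}\label{thm:sum}
Let $L\ge2$, and let $C$ be a $(\tau,L)$-list-decodable linear $[n,k]$ code with $q^k\ge L^2$.
Let $1\le t_1\le\dots\le t_m$ be integers with sum $L$, and put $j_i=1+t_1+\dots+t_{i-1}$.
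Then
\[
n>\kappa+\tau+\left\lfloor\frac{\tau}{L}\right\rfloor+\frac1L\sum_{i=1}^{m}(t_i-1)g_{j_i}.
\]
\end{theorem}

\begin{proof}
We first check that $g_j<D$ for every $j$.
Otherwise \eqref{eq:gj} holds with $g=D$.
This forces $j\Delta>s$, so $\kappa+\tau\ge\kappa+j\Delta>b$.
Lemma~\ref{lem:linear}, applied with $x=\kappa+\tau$, then contradicts \eqref{eq:cap}.

Put $e_i=t_is-(t_i-1)g_{j_i}$.
The theorem asserts that $e_1+\dots+e_m>0$.
Suppose that this fails.
The ratios $e_i/t_i=s-(1-1/t_i)g_{j_i}$ are nonincreasing in $i$.
Hence $e_i+\dots+e_m\le0$ for every $i$.

Define $f_0=0$ and $f_i=\max\{f_{i-1}+e_i,0\}$.
Then $f_m$ is the maximum of $0$ and the sums $e_i+\dots+e_m$, so $f_m=0$.
Set
\[
x_i=a+(t_1+\dots+t_i)\Delta+f_i\qquad(0\le i\le m).
\]
For $1\le i\le m$, we have
\[
x_i-x_{i-1}\ge t_iD-(t_i-1)g_{j_i}>0,
\qquad
x_{i-1}\ge b+j_i\Delta.
\]
Moreover, $x_m=a+L\Delta\le n$.

We show by induction that some partial word of length $x_i$ has a list of size at least $1+t_1+\dots+t_i$.
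For $i=0$, take the first $a$ symbols of a codeword.
For the step from $i-1$ to $i$, apply Lemma~\ref{lem:ext} with $j=j_i$, $t=t_i$, and $g=g_{j_i}$, and pad the result to length $x_i$.
If $g_{j_i}>0$, then the hypothesis on $N(y)$ follows from Lemma~\ref{lem:linear} and \eqref{eq:gj}.
The case $g_{j_i}=0$ was discussed after Lemma~\ref{lem:linear}.
For $i=m$, we obtain a list of size $L+1$, a contradiction.
\end{proof}

We now pass to long codes.
A \emph{linear family} of rate $R$, radius $\rho$, and list size $L$ is a sequence of $(\tau,L)$-list-decodable linear $[n,k]$ codes over a fixed field $\F_q$ with
\[
n\to\infty,\qquad k/n\to R,\qquad\tau/n\to\rho.
\]
Fix $R\in(0,1)$, and define
\[
\psi(u)=(R+u)\log(R+u)-R\log R-u\log u\qquad(u\ge0).
\]
This function is continuous, increasing, and concave.
It satisfies $\psi(0)=0$ and $\psi(1-R)=h(R)$.
In particular, it is subadditive.
If $v/n\to u$, then Stirling's formula gives $\frac1n\log\binom{\kappa+v}{\kappa}\to\psi(u)$.
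Direct integration shows that
\[
\Phi(R):=\frac1{1-R}\int_0^{1-R}\psi(u)\,du
=\frac12\left(h(R)+\frac{R\log(1/R)}{1-R}-R\log e\right).
\]
Since $\ln(1/R)\ge1-R$, we have $h(R)/2\le\Phi(R)\le h(R)$.
As $R\to0$, both $\Phi(R)$ and $h(R)$ are asymptotic to $R\log(1/R)$.

\begin{theorem}\label{thm:constant}
Let $R\in(0,1)$ and $\eta>0$.
There are $q_0$ and $L_0$, depending only on $R$ and $\eta$, with the following property.
Suppose that $q\ge q_0$ and that a linear family over $\F_q$ has rate $R$, radius $\frac{L}{L+1}(1-R-\eps)$, and list size $L$.
Then
\[
\eps\log q\ge\frac{h(R)}{6}-\eta\quad\text{if }L\ge2,
\qquad
\eps\log q\ge\Phi(R)-\eta\quad\text{if }L\ge L_0.
\]
\end{theorem}

\begin{proof}
Let $L\ge2$, and put $\theta=1/\log q$.
Along the family, $s/n\to\eps$ and $\Delta/n\to(1-R-\eps)/(L+1)$.
Thus $\eps\ge0$.
We may assume that $\eps\le\theta$, since otherwise both claims are clear.

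By \eqref{eq:gj}, we have $q^{g_j}\le2^n$, so $g_j\le\theta n$.
Also, \eqref{eq:gj} fails for $g=g_j+1$.
Therefore
\begin{align*}
\liminf_{n\to\infty}\frac{g_j\log q}{n}
&\ge\psi\left(\frac{j(1-R-\eps)}{L+1}\right)-\psi(\theta)-\psi(\eps)\\
&\ge\psi\left(\frac{j(1-R)}{L+1}\right)-3\psi(\theta).
\end{align*}
Theorem~\ref{thm:sum} now gives
\begin{equation}\label{eq:asym}
\eps\log q\ge\frac1L\sum_{i=1}^{m}(t_i-1)\,\psi\left(\frac{j_i(1-R)}{L+1}\right)-3\psi(\theta).
\end{equation}
The error term does not depend on $L$.
Choose $q_0$ so that $3\psi(\theta)\le\eta/2$.

For the first claim, take $t_m=\lceil L/2\rceil+1$, and let all other parts equal $1$.
Then $j_m=\lfloor L/2\rfloor$.
By concavity, the main term in \eqref{eq:asym} is at least
\[
\frac{\lceil L/2\rceil\lfloor L/2\rfloor}{L(L+1)}\,h(R)\ge\frac{h(R)}{6}.
\]
For the second claim, take $m=\lfloor\sqrt L\rfloor$ parts that differ by at most $1$.
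The main term is then a Riemann sum for $\Phi(R)$, up to an error that tends to zero as $L\to\infty$.
It does not depend on $q$, and it exceeds $\Phi(R)-\eta/2$ for large $L$.
\end{proof}

To judge the constant $\Phi(R)$, we use a theorem of Zyablov and Pinsker \cite{ZP}.
Let $h_q(\rho)=\rho\log_q(q-1)+h(\rho)/\log q$.
If $0<\rho<1-1/q$ and $R<1-h_q(\rho)$, then there is a linear family of rate $R$, radius $\rho$, and some finite list size.

\begin{proposition}\label{prop:tight}
In Theorem~\ref{thm:constant}, the constant $\Phi(R)$ cannot be replaced by any number larger than $h(R)$.
\end{proposition}

\begin{proof}
Fix $\eta>0$, and put $\eps=(h(R)+\eta)/\log q$ and $\rho=1-R-\eps$.
For large $q$, we have $0<\rho<1-1/q$ and $h(\rho)<h(R)+\eta$.
Hence
\[
1-h_q(\rho)\ge R+\eps-\frac{h(\rho)}{\log q}>R.
\]
For every such $q$ and all large $L$, there is therefore a linear family of rate $R$, radius $\rho$, and list size $L$.
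The same codes also have radius $\frac{L}{L+1}\rho$.
\end{proof}

Finally, we consider list sizes of order $\log q$.
In this range, the Singleton-type bound and the capacity bound give corrections of the same order.
The iteration combines them in one inequality.

\begin{theorem}\label{thm:capacity}
Fix $R\in(0,1)$ and $\beta>h(R)$.
As $q\to\infty$, every linear family over $\F_q$ of rate $R$ and radius $1-R-\beta/\log q$ has list size
\[
L\ge\left(\int_0^{1-R}\frac{du}{\beta-\psi(u)}-o(1)\right)\log q.
\]
\end{theorem}

\begin{proof}
We may replace $L$ by $\max\{L,2\}$.
Fix $\eta>0$ and an integer $t\ge1/\eta$.
Put $\theta=1/\log q$ and $\rho=1-R-\beta\theta$.
Let $q$ be so large that $\rho>0$ and $2\psi(\beta\theta)<\eta$.
Along the family, $D/n\to\beta\theta$.

Put $u_0=0$.
As long as $u_i<\rho$, define
\[
u_{i+1}=u_i+t\theta\bigl(\beta-\psi(u_i)+3\eta\bigr).
\]
Let $m$ be the last index with $u_m<\rho$.
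For $0\le i\le m$, put $x_i=a+\lfloor u_in\rfloor$.
Then $x_m\le n$ for large $n$.

Let $i<m$, let $y$ be a partial word of length $x_i$, and put
\[
g=\bigl\lfloor\max\{0,\psi(u_i)-\eta\}\,\theta n\bigr\rfloor.
\]
For large $n$, we have $g\le D$, because $\psi(u_i)\le h(R)<\beta$.
Since also $s\le D$, Lemma~\ref{lem:linear} gives
\[
N(y)\Big/\binom{\kappa+g}{\kappa}\ge2^{(\psi(u_i)-2\psi(\beta\theta)-o(1))n}.
\]
If $g>0$, then this exceeds $(t-1)q^g$ for large $n$.
Moreover, $\psi(u_i)\le1\le t\eta$, so
\[
tD-(t-1)g\le t\theta\bigl(\beta-\psi(u_i)+2\eta\bigr)n+o(n)\le x_{i+1}-x_i.
\]
Thus the extension lemma, or its version for $g=0$, applies between the lengths $x_i$ and $x_{i+1}$.
Starting from one codeword, we reach a list of size at least $\min\{1+mt,L+1\}$.
Hence $L\ge1+mt$, and
\[
L\theta+t\theta\ge(m+1)t\theta=\sum_{i=0}^{m}\frac{u_{i+1}-u_i}{\beta-\psi(u_i)+3\eta}.
\]
As $q\to\infty$, the right-hand side tends to $\int_0^{1-R}(\beta-\psi(u)+3\eta)^{-1}\,du$.
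Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
The Singleton-type bound gives the same inequality with $\psi$ replaced by $0$.
The families in Theorem~\ref{thm:capacity} have rate $(\beta-h(R)+o(1))/\log q$ below the capacity $1-h_q(\rho)$.
Since $\psi'(1-R)$ is finite, the integral diverges as $\beta$ decreases to $h(R)$.
Hence linear families of rate $R$ within $o(1/\log q)$ of capacity need $L/\log q\to\infty$.
This complements the bounds for fixed alphabets in \cite{Blinovsky,RYZ}.
\end{remark}

\section{Conclusion}
For long group codes of constant rate, a finite alphabet costs $\Omega_R(n/\log q)$ redundant symbols beyond the Singleton-type bound.
The constant is the same for every list size $L\ge2$.
Thus no such list size lets linear or additive codes approach this bound over alphabets of subexponential size in $1/\eps$.
For linear codes with large $q$ and $L$, the best uniform constant lies between $\Phi(R)$ and $h(R)$.

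Two questions remain.
The first is to close the gap between these two constants at a fixed rate.
The second is the question of \cite{AGL} for codes without a group structure, where we obtained only Theorem~\ref{thm:general}.
An analogue of Lemma~\ref{lem:mix} for arbitrary codes would settle it.

\begin{thebibliography}{99}

\bibitem{AGL}
O.~Alrabiah, V.~Guruswami, and R.~Li,
AG codes have no list-decoding friends: Approaching the generalized Singleton bound requires exponential alphabets,
in \emph{Proc. SODA}, 2024. arXiv:2308.13424.

\bibitem{AGLrs}
O.~Alrabiah, V.~Guruswami, and R.~Li,
Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields,
in \emph{Proc. STOC}, 2024, pp.~1458--1469.

\bibitem{Blinovsky}
V.~M.~Blinovsky,
Bounds for codes in the case of finite-volume list decoding,
\emph{Probl. Inf. Transm.} 22 (1986), no.~1, 7--19.

\bibitem{BDG}
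J.~Brakensiek, M.~Dhar, and S.~Gopi,
Improved field size bounds for higher order MDS codes,
arXiv:2212.11262, 2022.

\bibitem{BGM}
J.~Brakensiek, S.~Gopi, and V.~Makam,
Generic Reed--Solomon codes achieve list-decoding capacity,
in \emph{Proc. STOC}, 2023. arXiv:2206.05256.

\bibitem{CCSZ}
Y.~Chen, M.~Cheraghchi, K.-S.~Si, and Z.~Zhang,
Evidence toward a conjecture in list recoverability of folded Reed--Solomon codes,
arXiv:2611.30030, 2026.

\bibitem{CZ}
Y.~Chen and Z.~Zhang,
Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds,
in \emph{Proc. STOC}, 2025.

\bibitem{Elias1957}
P.~Elias,
List decoding for noisy channels,
Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

\bibitem{GST}
E.~Goldberg, C.~Shangguan, and I.~Tamo,
Singleton-type bounds for list-decoding and list-recovery, and related results,
arXiv:2112.05592, 2021.

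\bibitem{JMST}
F.~G.~Jeronimo, T.~Mittal, S.~Srivastava, and M.~Tulsiani,
Explicit codes approaching generalized Singleton bounds,
in \emph{Proc. STOC}, 2025.

\bibitem{LQ}
S.~Liu and C.~Qin,
A Griesmer-type bound for list-decodable linear codes,
arXiv:2607.18941, 2026.

\bibitem{RYZ}
N.~Resch, C.~Yuan, and Y.~Zhang,
Zero-rate thresholds and new capacity bounds for list-decoding and list-recovery,
arXiv:2210.07754, 2022.

\bibitem{Roth}
R.~M.~Roth,
Higher-order MDS codes,
\emph{IEEE Trans. Inf. Theory} 68 (2022). arXiv:2111.03210.

\bibitem{ST}
C.~Shangguan and I.~Tamo,
Generalized Singleton bound and list-decoding Reed--Solomon codes beyond the Johnson radius,
\emph{SIAM J. Comput.} 52 (2023).

\bibitem{TVZ}
M.~A.~Tsfasman, S.~G.~Vl\u{a}du\c{t}, and Th.~Zink,
Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,
\emph{Math. Nachr.} 109 (1982), 21--28.

\bibitem{ZP}
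V.~V.~Zyablov and M.~S.~Pinsker,
List cascade decoding,
\emph{Probl. Inf. Transm.} 17 (1981), no.~4, 236--240.

\end{thebibliography}

\end{document}
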